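# Spatially varying smoothness in the generalized Wendland covariance model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized Wendland model is a compactly supported counterpart of the Matérn model with the same range of smoothness. We show that its smoothness can be a function of location. For a shape parameter $\mu\ge1$ in $\mathbb R^d$, an explicit weight makes the model valid for every smoothness function with values in $(0,\mu-d/2)$. Up to its endpoint, this is the range of the stationary model. Every weight that is analytic across the endpoint fails, including those used for the Matérn model. For infinitely differentiable and suitably matched parameter functions, the new model yields asymptotically optimal kriging of locally isotropic nonstationary Matérn fields on compact sets. For $d\le3$ we give a condition for equivalence of the two Gaussian measures, and we prove orthogonality when it is strictly violated at interior points. Finally, we determine all elementary generalized Wendland functions. In every dimension there is a valid one for every real smoothness.

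**Keywords and phrases:** Compact support, elementary functions, infill asymptotics, Matérn model, multifractional random field.

## 1. Introduction

The smoothness of a Gaussian random field (RF) governs both the fractal dimension of its realizations and the accuracy of kriging from dense data [25]. The Matérn ($\mathcal{MT}$) model owes much of its success to a parameter $\nu>0$ that controls smoothness continuously. Its covariance matrices, however, are dense.

The generalized Wendland ($\mathcal{GW}$) model [12, 29] has compact support and gives sparse matrices. It can induce Gaussian measures equivalent to $\mathcal{MT}$ measures [5], and it has the $\mathcal{MT}$ model as a limit [3]. Bevilacqua, Emery and Faouzi [4] extended it to the rough range $0<\nu<1/2$, so the two stationary models now cover the same smoothness values.

Over a large region, a single smoothness value is often unrealistic. Stein [26], building on the construction of Paciorek and Schervish [19], showed that the $\mathcal{MT}$ smoothness can be an arbitrary function of location. Related models are multifractional fields [1], the multivariate $\mathcal{MT}$ model [13] and the nonlocal equations of [21]. Stein's covariance can be tapered, but the result is not locally a $\mathcal{GW}$ model and still needs a Bessel function of a different order for each pair of sites. Multivariate and nonstationary Wendland models with varying shape or support appear in [8, 17], and [9] gives sufficient conditions for matrix-valued kernels in a larger hypergeometric class. We know of no $\mathcal{GW}$ model whose smoothness is a function of location. Stein's proof does not apply, because it mixes Gaussian covariances and such mixtures never have compact support.

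This paper provides such a model. Our results are the following.

1. For a constant shape $\mu\ge1$, an explicit weight allows an arbitrary smoothness function in the interior of the stationary validity range. A second weight lets the shape vary too (Theorem 1).
2. For a constant shape, no weight that is analytic across the end of this range works for all smoothness functions, however little they vary (Theorem 2).
3. We list all elementary $\mathcal{GW}$ functions (Theorem 3). Closed forms were known for half-integer $\nu$ [27], and for integer $\nu$ and $\mu$ [22]; see also [4, 7]. A larger family covers every $\nu>0$.
4. When the parameter functions are $C^\infty$ and matched, the new model predicts locally isotropic nonstationary $\mathcal{MT}$ fields with no asymptotic loss. For $d\le3$, we locate the threshold for equivalence of the measures, apart from borderline cases (Theorem 4).

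Section 2 reviews the $\mathcal{MT}$ model. Section 3 presents the $\mathcal{GW}$ model, its extension and its closed forms. Section 4 treats fixed domain asymptotics, and Section 5 concludes. The proofs are in the Appendix.

## 2. The Matérn correlation model

All RFs are Gaussian with zero mean. We write $\Phi_d$ for the class of continuous isotropic correlation functions in $\mathbb R^d$, and $\widehat\phi(z)=\int_{\mathbb R^d}\phi(|h|)e^{-i\xi\cdot h}\,dh$ with $z=|\xi|$. Throughout,
$$\lambda=\nu+d/2,\qquad c_d=2^d\pi^{d/2}.$$
The $\mathcal{MT}$ correlation and its transform are
$$\mathcal{MT}_{\nu,\alpha}(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac r\alpha\Big)^{\nu}\mathcal K_\nu\Big(\frac r\alpha\Big),\qquad \widehat{\mathcal{MT}}_{\nu,\alpha}(z)=c_d\frac{\Gamma(\lambda)}{\Gamma(\nu)}\frac{\alpha^d}{(1+\alpha^2z^2)^{\lambda}}.\tag{2.1}$$

Let $\nu$, $\alpha$ and $\sigma_0$ be positive functions on $\mathbb R^d$. A bar denotes the average over two sites, so that $\bar\nu=\{\nu(x)+\nu(y)\}/2$. Put $\tilde\alpha^2=\{\alpha^2(x)+\alpha^2(y)\}/2$. The locally isotropic form of Stein's model [26] is
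$$C_0(x,y)=\sigma_0(x)\sigma_0(y)\frac{\Gamma(\bar\nu)}{\sqrt{\Gamma(\nu(x))\Gamma(\nu(y))}}\Big(\frac{\alpha(x)\alpha(y)}{\tilde\alpha^2}\Big)^{d/2}\mathcal{MT}_{\bar\nu,\tilde\alpha}(|x-y|).\tag{2.2}$$
By (2.1) and the gamma integral, there is a positive function $a$ such that
$$C_0(x,y)=\int_0^\infty\!\!\int_{\mathbb R^d}\psi(x)\overline{\psi(y)}\,\frac{e^{-\tau}}{\tau}\,d\xi\,d\tau,\qquad \psi(x)=a(x)\,\tau^{\lambda(x)/2}e^{-\tau\alpha^2(x)|\xi|^2/2}e^{i\xi\cdot x}.\tag{2.3}$$
Hence $C_0$ is a covariance.

## 3. The generalized Wendland correlation model and its nonstationary extension

### 3.1. The generalized Wendland correlation model

For $\nu,\mu>0$, put $\gamma=\mu+\nu-1/2$. Let $\phi_{\nu,\mu}(r)=0$ for $r\ge1$ and, for $0\le r<1$,
$$\begin{aligned}\phi_{\nu,\mu}(r)&=\frac1{B(2\nu,\mu)}\int_r^1(t^2-r^2)^{\nu-1/2}(1-t)^{\mu-1}dt\\&=M(1-r^2)^{\gamma}\,{}_2F_1\Big(\frac\mu2,\frac{\mu+1}2;\gamma+1;1-r^2\Big),\end{aligned}\tag{3.1}$$
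where $M>0$ is a normalization constant. In the notation of [4], $\mathcal{GW}_{\kappa,\mu,\beta}(r)=\phi_{\kappa+1/2,\mu}(r/\beta)$. The transform is [4, 29]
$$\widehat\phi_{\nu,\mu}(z)=c_d\frac{\Gamma(\lambda)\Gamma(2\nu+\mu)}{\Gamma(\nu)}F_{\lambda,\mu}(z),\qquad F_{\lambda,\mu}(z)=\sum_{k\ge0}\frac{(\lambda)_k(-z^2)^k}{k!\,\Gamma(2\lambda+\mu+2k)}.\tag{3.2}$$
We use one known positivity result [10, 29]:
$$F_{\ell,\ell}(z)\ge0\quad\text{for all }z\ge0\text{ and }\ell\ge1.\tag{3.3}$$
For $\mu\ge1$, the function $\phi_{\nu,\mu}$ belongs to $\Phi_d$ if and only if $\nu\le\mu-d/2$. Shapes $\mu<1$ can be valid only for $d=1$ (see [2]), and our nonstationary models do not use them.

### 3.2. Spatially varying smoothness

Fix a support radius $\beta>0$ and let $\theta(x)=(\nu(x),\mu(x))$. Given a positive weight $w$, consider
$$C_w(x,y)=\frac{w(\bar\theta)}{\sqrt{w(\theta(x))\,w(\theta(y))}}\;\phi_{\bar\nu,\bar\mu}\Big(\frac{|x-y|}\beta\Big).\tag{3.4}$$
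This kernel equals one on the diagonal and vanishes for $|x-y|\ge\beta$. On any region where $\theta$ is constant, it is the stationary $\mathcal{GW}$ model.

**Theorem 1.** *Let $d\ge1$ and $\beta>0$.*

1. *Let $\mu\ge1$ be constant, with $\nu^*=\mu-d/2>0$, and let*
$$w(\nu)=\frac{\Gamma(\nu)\,\Gamma(\nu^*-\nu)}{\Gamma(2\nu+\mu)}.\tag{3.5}$$
*Then $C_w$ is strictly positive definite for every function $\nu:\mathbb R^d\to(0,\nu^*)$.*
2. *Let $\ell\ge1$ and*
$$w(\nu,\mu)=\frac{\Gamma(\nu)\,\Gamma(\ell-d/2-\nu)\,\Gamma(\mu-\ell)}{\Gamma(2\nu+\mu)}.\tag{3.6}$$
*Then $C_w$ is strictly positive definite for all functions $\nu,\mu$ with $0<\nu(x)<\ell-d/2$ and $\mu(x)>\ell$.*

The bound $\nu^*$ cannot be raised for any weight, because a constant smoothness above $\nu^*$ gives an invalid stationary model. The pole of (3.5) at $\nu^*$ may look like an artifact of the proof. The next result shows that a singularity is unavoidable.

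**Theorem 2.** *Let $\mu\ge1$ be constant, with $\nu^*=\mu-d/2>0$. Let $w$ be real analytic on an open interval $J\subset(0,\infty)$ containing $\nu^*$, and positive on a nonempty open interval $I\subset J$. Then there is a $C^\infty$ function $\nu:\mathbb R^d\to I$ for which $C_w$ is not positive semidefinite.*

This excludes the plug-in weight $w=1$, Stein's weight $\Gamma(\nu)$, and the weight $\Gamma(\nu)/\Gamma(\nu+d/2)$ of the parsimonious multivariate $\mathcal{MT}$ model [13]. They fail however short $I$ is and however far it lies below $\nu^*$.

The models of Theorem 1 have the following properties.

*Local roughness.* Suppose that $\theta$ is Lipschitz near $x$ and $\nu(x)<1$. For $u\ne v$, as $h\to0$,
$$1-C_w(x+hu,x+hv)\sim c(x)\,|h(u-v)|^{2\nu(x)},\qquad c(x)>0.$$
Indeed, the ratio of weights is $1+O(h^2)$, and (A.2) below gives $1-\phi_{\nu,\mu}(r)\sim c\,r^{2\nu}$ locally uniformly in the parameters. Locally, the RF thus behaves like a fractional Brownian field with fractal dimension $d+1-\nu(x)$.

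*Matérn limit.* In part 1, let $\mu\to\infty$ with $\beta=\alpha\mu$. Since $\Gamma(\nu^*-\nu)/\Gamma(2\nu+\mu)\sim\mu^{-3\nu-d/2}$, the stationary limit in [3, 4] shows that $C_w$ converges pointwise to (2.2) with unit variance and constant range $\alpha$. The two ratios of weights can be close even for small $\mu$. For $d=2$, $\mu=2.25$ and smoothness values $1/4$ and $3/4$, the ratio is $0.81$ in (3.4) and $0.84$ in (2.2).

*Several variables.* The proof of positive semidefiniteness allows one site to carry several parameter values. Give component $i$ its own function $\theta_i$, use $\theta_i(x)$ and $\theta_j(y)$ in (3.4), and multiply by the $(i,j)$ entry of any correlation matrix. The result is a valid multivariate model.

### 3.3. Closed-form expressions

A function is elementary if it is obtained from rational functions by finitely many algebraic operations, exponentials and logarithms. Let $\delta(t)$ be the distance from $t$ to the nearest integer.

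**Theorem 3.** *Let $\nu,\mu>0$ and $\gamma=\mu+\nu-1/2$. Then $\phi_{\nu,\mu}$ is elementary on $(0,1)$ if and only if one of the following holds:*

1. *$\delta(\nu)=1/2$;*
2. *$\mu+\nu=n+1$ for an integer $n\ge0$;*
3. *the unordered pair $\{\delta(\nu),\delta(\gamma)\}$ is one of $\{\frac13,\frac13\}$, $\{\frac13,\frac14\}$, $\{\frac13,\frac15\}$, $\{\frac13,\frac25\}$, $\{\frac15,\frac25\}$.*

*In case 3 the function is algebraic. In case 2, with $\zeta=\sqrt{1-r^2}$ and $\tau_\pm=(1\pm\zeta)/2$,*
$$\phi_{\nu,\mu}(r)=\frac{\Gamma(\nu+n+1)}{\Gamma(\nu)}\sum_{\substack{j,k\ge0\\ j+k\le n}}\frac{(-1)^{j+k}}{j!\,k!\,(n-j-k)!}\;\frac{\tau_+^{\nu+j}\tau_-^{k}-\tau_-^{\nu+j}\tau_+^{k}}{\nu+j-k},\tag{3.7}$$
*where a term with zero denominator is replaced by its limit.*

Case 1 gives the original Wendland functions, and case 2 with integer $\nu$ gives the missing Wendland functions. Case 2 contains valid models for every $\nu$ and $d$, since $n$ can be taken large. The special function theory behind the theorem is classical [15, 23], [18, §14.5]. Other elementary kernels of fractional smoothness are found in [6].

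**Example 1.** *For $n=1$,*
$$\phi_{\nu,2-\nu}(r)=\frac{(1-\nu\zeta)\,\tau_+^\nu-(1+\nu\zeta)\,\tau_-^\nu}{1-\nu}.$$
*The choice $\nu=1/4$ is the model with $\kappa=-0.25$ and $\mu=1.75$ in the simulation study of [4]. For $n=2$, with $P(\zeta)=3-3\nu\zeta+(\nu^2-1)\zeta^2$,*
$$\phi_{\nu,3-\nu}(r)=\frac{P(\zeta)\,\tau_+^\nu-P(-\zeta)\,\tau_-^\nu}{(1-\nu)(2-\nu)}.\tag{3.8}$$

The constraint $\mu+\nu=n+1$ is preserved by averaging, so Theorems 1 and 3 combine.

**Example 2.** *Let $n\ge1$ and $\nu_n=(2n+2-d)/4>0$. Take $\mu(x)=n+1-\nu(x)$ and $\ell=\nu_n+d/2$ in Theorem 1. Then (3.4), with (3.7) and*
$$w=\Gamma(\nu)\,\Gamma(\nu_n-\nu)^2/\Gamma(\nu+n+1),$$
*is valid for every function $\nu:\mathbb R^d\to(0,\nu_n)$. The stationary threshold of this family is also $\nu_n$. For $d=n=2$ we have $\nu_n=1$. Thus (3.8) yields a compactly supported planar model whose fractal dimension can vary over all of $(2,3)$, and which needs only powers and gamma functions.*

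## 4. Fixed domain asymptotics

Let $C_0$ be given by (2.2), with $\nu,\alpha,\sigma_0$ of class $C^\infty$. Let $C_1(x,y)=\sigma_1(x)\sigma_1(y)C_w(x,y)$, where $C_w$ is either model of Theorem 1, with the same $\nu$ and with $\mu$ of class $C^\infty$. Define $\sigma_1$ by matching the microergodic parameters of [4, 5] at every site:
$$\frac{\sigma_0^2(x)}{\alpha(x)^{2\nu(x)}}=\frac{\sigma_1^2(x)}{\beta^{2\nu(x)}}\,\frac{\Gamma(2\nu(x)+\mu(x))}{\Gamma(\mu(x))}.\tag{4.1}$$
We write $\mathbb E_i$ for expectation under $C_i$.

**Theorem 4.** *Under these assumptions, let $D\subset\mathbb R^d$ be compact and let $\mathcal B=\{(x,y)\in D^2:|x-y|=\beta\}$.*

1. *Let $x_1,x_2,\dots$ be distinct sites that are dense in $D$, and let $e_{i,n}(x)$ be the error of the simple kriging predictor computed with $C_i$ from the first $n$ sites. In any dimension, uniformly over $x\in D\setminus\{x_1,\dots,x_n\}$,*
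$$\frac{\mathbb E_0\,e_{1,n}^2(x)}{\mathbb E_0\,e_{0,n}^2(x)}\to1,\qquad\frac{\mathbb E_1\,e_{1,n}^2(x)}{\mathbb E_0\,e_{1,n}^2(x)}\to1.$$
2. *If $d\le3$ and $\bar\mu>\bar\nu+d$ on $\mathcal B$, the two Gaussian measures are equivalent on the paths over $D$.*
3. *If $\bar\mu<\bar\nu+d$ at some pair of $\mathcal B$ whose two points are interior to $D$, the measures are orthogonal.*

Part 1 needs no condition on the shape beyond those of Theorem 1. In particular, a constant shape and any constant support suffice, even when the $\mathcal{MT}$ variance, range and smoothness all vary.

For constant parameters and nonempty $\mathcal B$, the condition in part 2 is the condition $\mu>\kappa+d+1/2$ of [4, 5]. In the nonstationary case it involves only pairs of sites at distance exactly $\beta$.

## 5. Conclusions

The $\mathcal{GW}$ model shares with the $\mathcal{MT}$ model the ability to change its smoothness from site to site. For $\mu\ge1$ this requires a new weight, but only the endpoint of the validity range is lost. The model can also be evaluated without Bessel or hypergeometric functions at every smoothness.

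We have not treated locally varying anisotropy, the borderline case $\bar\mu=\bar\nu+d$, or fixed domain asymptotics for parameter functions of limited regularity. Estimation of the smoothness function and numerical comparisons are also left for future work.

## Appendix A

### A.1. Properties of the spectral density

Let $\lambda>1/2$ and $\mu>0$. By (3.2) with $d=1$, the function $F_{\lambda,\mu}$ is bounded. Termwise integration for $s>z$, followed by analytic continuation, gives the Laplace transform used in [10]:
$$\int_0^\infty e^{-st}\,t^{2\lambda+\mu-1}F_{\lambda,\mu}(tz)\,dt=s^{-\mu}(s^2+z^2)^{-\lambda},\qquad\operatorname{Re}s>0.\tag{A.1}$$

Invert (A.1) at $t=1$, and deform the contour into three loops around horizontal cuts running left from $0$ and $\pm iz$. For $z\ge1$ this gives
$$F_{\lambda,\mu}(z)=z^{-2\lambda}G_0(1/z)+\operatorname{Re}\{e^{iz}z^{-\lambda-\mu}G_1(1/z)\},\tag{A.2}$$
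where
$$G_0(u)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^ss^{-\mu}\,ds}{(1+u^2s^2)^{\lambda}},\qquad G_1(u)=\frac1{\pi i}\int_{\mathcal C}\frac{e^ss^{-\lambda}\,ds}{(i+us)^{\mu}(2i+us)^{\lambda}}.$$
Here $\mathcal C$ is a Hankel contour around the negative axis within $|\operatorname{Im}s|\le1/3$. Both functions are $C^\infty$ in $(u,\lambda,\mu)$ for $0\le u\le1$. Moreover, $G_0(u)=1/\Gamma(\mu)+O(u^2)$ and $G_1(0)\ne0$. Hence $F_{\lambda,\mu}$ changes sign if $\lambda>\mu$, and it is $O(z^{-2\lambda})$ if $\lambda\le\mu$.

**Lemma 1.** *Let $\ell\ge1$. If $\mu>\ell$, then*
$$\Gamma(\mu-\ell)F_{\ell,\mu}(z)=\int_0^1(1-t)^{\mu-\ell-1}t^{3\ell-1}F_{\ell,\ell}(tz)\,dt.\tag{A.3}$$
*If $1/2<\lambda<\ell\le\mu$, then*
$$B(\lambda,\ell-\lambda)F_{\lambda,\mu}(z)=\int_0^\infty m^{\ell-\lambda-1}F_{\ell,\mu}\big(\sqrt{z^2+m}\big)\,dm.\tag{A.4}$$

*Proof.* Equation (A.3) follows from (A.1) and the convolution theorem. With (3.3), it shows that $F_{\ell,\mu}\ge0$ for $\mu\ge\ell$. The function
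$$t\mapsto\int_0^\infty m^{\ell-\lambda-1}t^{2\ell+\mu-1}F_{\ell,\mu}\big(t\sqrt{z^2+m}\big)\,dm$$
is continuous on $(0,\infty)$, because $F_{\ell,\mu}(z)=O(z^{-2\ell})$. By Tonelli's theorem and (A.1), its Laplace transform is
$$s^{-\mu}\int_0^\infty m^{\ell-\lambda-1}(s^2+z^2+m)^{-\ell}dm=B(\lambda,\ell-\lambda)\,s^{-\mu}(s^2+z^2)^{-\lambda}.$$
Uniqueness of the Laplace transform gives (A.4) at $t=1$. ∎

Equation (A.3) is a scale mixture of the kind used in [8, 17]. Equation (A.4) is a fractional form of Matheron's montée (see [12]), applied in the frequency domain. It replaces the Gaussian mixture in Stein's argument.

### A.2. Proof of Theorem 1

By rescaling, take $\beta=1$. In part 1, (3.2) and (A.4) with $\ell=\mu$ give
$$w(\nu)\widehat\phi_{\nu,\mu}(z)=c_d\Gamma(\mu)\int_0^\infty m^{\mu-\lambda-1}F_{\mu,\mu}\big(\sqrt{z^2+m}\big)\,dm.$$
Apply this with $\bar\nu$ in place of $\nu$, and invert the Fourier transform. For a constant $c>0$,
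$$w(\bar\theta)\,\phi_{\bar\nu,\bar\mu}(|x-y|)=c\int\psi(x)\overline{\psi(y)}\,d\Pi,\tag{A.5}$$
where
$$\psi(x)=e^{i\xi\cdot x}m^{-\lambda(x)/2},\qquad d\Pi=m^{\mu-1}F_{\mu,\mu}\big(\sqrt{|\xi|^2+m}\big)\,dm\,d\xi.$$
In part 2, combining (A.3) and (A.4) gives (A.5) with
$$\psi(x)=e^{i\xi\cdot x}m^{-\lambda(x)/2}(1-t)^{\mu(x)/2},\qquad d\Pi=\frac{m^{\ell-1}t^{3\ell-1}}{(1-t)^{\ell+1}}F_{\ell,\ell}\big(t\sqrt{|\xi|^2+m}\big)\,dt\,dm\,d\xi,$$
where $0<t<1$.

In both cases $\Pi$ is a nonnegative measure that does not depend on the sites, so $C_w$ is positive semidefinite. The density of $\Pi$ is positive almost everywhere, because $F_{\ell,\ell}$ is a nonzero entire function. Strictness follows from the linear independence of the functions $\xi\mapsto e^{i\xi\cdot x}$ for distinct $x$. ∎

### A.3. Proof of Theorem 2

Take $\beta=1$, and suppose that $C_w$ is positive semidefinite for every smooth $\nu:\mathbb R^d\to I$. Constant functions show that $I\subset(0,\nu^*)$.

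A smooth function can take arbitrary values in $I$ at finitely many distinct sites. By continuity, the kernel
$$\big((x,\nu),(y,\nu')\big)\mapsto w\Big(\frac{\nu+\nu'}2\Big)\,\phi_{(\nu+\nu')/2,\,\mu}(|x-y|)$$
is therefore positive semidefinite on $\mathbb R^d\times I$. Put $g_z(\nu)=w(\nu)\widehat\phi_{\nu,\mu}(z)$. Bochner's theorem shows that the matrices $[g_z((\nu_i+\nu_j)/2)]$ are positive semidefinite for every $z$ and all $\nu_i\in I$.

By the Bernstein–Widder theorem [28, Ch. VI], a continuous function with this property has the form
$$g_z(\nu)=\int_{\mathbb R}e^{\nu u}\,\pi_z(du),\qquad\nu\in I,$$
with $\pi_z$ a nonnegative measure. By Landau's theorem [28, Ch. II], a finite endpoint of the interval of convergence of such an integral is a singular point. Since $g_z$ is analytic on $J$, the representation holds on all of $J$.

It follows that $g_z\ge0$ on $J$ for every $z$, and that $g_0>0$ on $J$. As $\widehat\phi_{\nu,\mu}(0)>0$, the weight is positive on $J$. Hence $\widehat\phi_{\nu,\mu}\ge0$ for some $\nu>\nu^*$, which contradicts (A.2). ∎

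### A.4. Proof of Theorem 3

*Sufficiency.* For $0<r<1$ we have
$$\phi_{\nu,\mu}(r)=\frac1{B(\nu,\mu+\nu)}\int_{\tau_-}^{\tau_+}\tau^{\nu-1}\Big(1-\tau-\frac{r^2}{4\tau}\Big)^{\mu+\nu-1}d\tau.\tag{A.6}$$
To verify this, replace $r$ by $r/t$, multiply by $t^{2\nu+\mu-1}$, and take Laplace transforms in $t$, with both sides zero for $t<r$. By the two standard integrals for $\mathcal K_\nu$ [18, 10.32.8 and 10.32.10], each side gives $\Gamma(2\nu+\mu)s^{-2\nu-\mu}\mathcal{MT}_{\nu,1}(sr)$.

In case 2, the exponent in (A.6) is $n$. Expanding the power and using $\tau_+\tau_-=r^2/4$ gives (3.7). In case 1, the factor $(t^2-r^2)^{\nu-1/2}$ in (3.1) is a polynomial in $1-t$, so the integral is elementary.

The hypergeometric equation in (3.1) has exponent differences $\gamma$, $\nu$ and $1/2$. The pairs in case 3 are the non-dihedral rows of Schwarz's list [23] that contain $1/2$, and for these rows all solutions are algebraic. The parity conditions of the list are void here, because changing the sign of a half-integer shifts it by an odd integer.

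*Necessity.* If $\phi_{\nu,\mu}$ is elementary, the hypergeometric equation is solvable by quadratures. For exponent differences $(\gamma,\nu,1/2)$, Kimura's theorem [15] leaves three possibilities:

- $\nu$ or $\gamma$ lies in $1/2+\mathbb Z$, which gives case 1 or 2;
- case 3 holds;
- $\gamma-\nu$ or $\gamma+\nu$ lies in $1/2+\mathbb Z$, that is, $\mu$ or $\mu+2\nu$ is an integer.

In the last situation, $2\nu\in\mathbb Z$ leads back to case 1 or 2. Assume then that $2\nu\notin\mathbb Z$.

Put $y_{\nu,\mu}=\phi_{\nu,\mu}/M$, defined by the hypergeometric expression in (3.1). Euler's transformation reads $y_{\nu,\mu}(r)=r^{2\nu}y_{-\nu,\mu+2\nu}(r)$. Hence $y_{\nu',k}$ is elementary for some $\nu'\in\{\nu,-\nu\}$ and some positive integer $k$, with $k+\nu'-1/2=\gamma$. For $x>1$,
$$\frac{d^k}{dx^k}\big\{x^{2\nu'+k-1}y_{\nu',k}(1/x)\big\}=\frac{2^k\,\Gamma(k+\nu'+1/2)}{\Gamma(\nu'+1/2)}\,(x^2-1)^{\nu'-1/2}.$$
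For $\nu'>0$ this follows from the integral in (3.1). It extends to $\nu'>-k-1/2$ by analytic continuation. The constant is nonzero, so $f=(x^2-1)^p$ has an elementary antiderivative, where $p=\nu'-1/2$ and $2p\notin\mathbb Z$.

For rational $p$, this contradicts Chebyshev's theorem on binomial integrals [20], which requires $p$ or $p+1/2$ to be an integer.

For irrational $p$, the function $f$ is transcendental over $\mathbb C(x)$. Liouville's theorem [20] gives $f=v'+\sum c_ju_j'/u_j$ with constants $c_j$ and $v,u_j\in\mathbb C(x,f)$. Expand in decreasing powers of $f$. Differentiation preserves each power, and logarithmic derivatives contain no positive power. Hence $(Rf)'=f$ for a rational function $R$, that is,
$$R'+\frac{2px}{x^2-1}R=1.$$
Comparing poles shows that $R$ is a polynomial vanishing at $\pm1$, so its degree $j$ is at least $2$. The left side then grows like a nonzero multiple of $x^{j-1}$, a contradiction. ∎

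### A.5. Proof of Theorem 4

Take $\beta=1$. For real measures with compact support, put
$$q_i(f,g)=\iint C_i\,df\,dg,\qquad q_i(f)=q_i(f,f),\qquad Q=q_1-q_0.$$
Let $\mathcal H$ be the completion under $q_0$ of the finitely supported measures on $D$. We write $\|\cdot\|_a$ for the norm of the Sobolev space $H^a(\mathbb R^d)$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

We use the following bound. Suppose that $b(x,y,\xi)$ vanishes for $(x,y)$ outside a compact set, and that each of its derivatives in $(x,y)$ is $O(\langle\xi\rangle^{-a-a'})$, with $a,a'>d/2$. Then
$$\Big|\iiint e^{i(x-y)\cdot\xi}\,b(x,y,\xi)\,d\xi\,f(dx)\,g(dy)\Big|\le c\,\|f\|_{-a}\|g\|_{-a'}.\tag{A.7}$$
To see this, write $b$ as a Fourier integral in $(x,y)$. Its coefficients decay rapidly, and the Cauchy–Schwarz inequality together with $\langle\xi\rangle^{-a}\le c\langle p\rangle^{a}\langle\xi+p\rangle^{-a}$ gives the bound.

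**Step 1: nondegeneracy.** *If measures $f_n$ on $D$ converge to a distribution $f$, and $q_i(f_n)\to0$ for $i=0$ or $i=1$, then $f=0$.*

Let $i=1$. By Fatou's lemma and (A.5), $f$ annihilates almost every $\psi$, multiplied by a fixed positive smooth function. Fixing $m$ (and $t$), the product of $f$ with a positive smooth function has zero Fourier transform. Hence $f=0$.

Let $i=0$. By Fatou's lemma and continuity, $f$ annihilates every $\psi$ in (2.3). Absorb the factor $a$ into $f$. Differentiating at $\xi=0$ shows that, for every polynomial $p$ and every $\tau>0$, $f$ annihilates the finite sum
$$\sum_{k\ge0}\tau^{\lambda(x)/2+k}\,\frac{\alpha^{2k}(x)\,\Delta^kp(x)}{2^kk!}.$$
This identity is entire in $\log\tau$. By Fourier superposition we may replace $\tau^{\lambda(x)/2+k}$ by $\varphi(\lambda(x)+2k)$, for any $\varphi\in C_c^\infty(\mathbb R)$.

Suppose that $f\ne0$, and let $\lambda_0$ be the minimum of $\lambda$ on its support. Choose $\varphi$ supported in $(\lambda_0-1,\lambda_0+1)$ with $\varphi(\lambda_0)\ne0$. Only the term $k=0$ remains, so $\varphi(\lambda)f$ annihilates all polynomials and vanishes. This contradicts the definition of $\lambda_0$.

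**Step 2: an upper bound for $Q$.** Choose $\eta\in(0,2)$ with $\eta<\bar\mu-\bar\lambda$ on $\mathcal B$, and choose $0<\varepsilon<\eta/2$. Under the assumptions of part 2, we can also arrange that $\eta-2\varepsilon>d/2$.

Cover $D$ by finitely many balls $U_j$ with centers in $D$ and a small common radius. Let $\lambda_j$ be the value of $\lambda$ at the center of $U_j$, and let $\chi_j\in C_c^\infty(U_j)$ sum to one near $D$. Put
$$|f|_t^2=\sum_j\|\chi_jf\|_{-\lambda_j-t}^2 .$$

By (2.1), (3.2) and (A.2), up to a smooth kernel,
$$C_1-C_0=\int e^{i(x-y)\cdot\xi}\rho(\xi)\Big[b(x,y)|\xi|^{-2\bar\lambda}+|\xi|^{-2\bar\lambda-2}b_1+|\xi|^{-\bar\lambda-\bar\mu}\operatorname{Re}\big(e^{i|\xi|}b_2\big)\Big]d\xi .$$
Here $\rho$ is a smooth cutoff that removes low frequencies, and $b_1,b_2$ are smooth functions of $(x,y,1/|\xi|)$.

The function $b$ is smooth and symmetric, and by (4.1) it vanishes on the diagonal. It therefore vanishes there to second order. Two integrations by parts in $\xi$ give the first term the same order $-2\bar\lambda-2$ as the second. The third term has order $-2\bar\lambda-(\bar\mu-\bar\lambda)$. It gives a smooth kernel wherever $|x-y|\ne1$, because the phases $(x-y)\cdot\xi\pm|\xi|$ have no stationary point there.

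Derivatives in $(x,y)$ cost only powers of $\log|\xi|$, and $2\bar\lambda=\lambda(x)+\lambda(y)$. For a small radius, any product $U_j\times U_k$ that meets $\{|x-y|=1\}$ lies close to $\mathcal B$. On each product, every term is thus either a smooth kernel or satisfies (A.7) with $a=\lambda_j+\eta/2$ and $a'=\lambda_k+\eta/2$. Summing over $j$ and $k$ gives, for $f,g$ supported in $D$,
$$|Q(f,g)|\le c\,|f|_{\eta/2}\,|g|_{\eta/2}.\tag{A.8}$$

**Step 3: a lower bound for $q_0$.** Take the radius so small that $|\lambda-\lambda_j|<\varepsilon$ on $U_j$. We claim that, for $f$ supported in $D$,
$$|f|_\varepsilon\le c\,q_0(f)^{1/2}.\tag{A.9}$$

The operator $K$ with kernel $C_0$ is pseudodifferential. Its amplitude is a positive smooth function times $(1+\tilde\alpha^2|\xi|^2)^{-\bar\lambda}$. Each derivative in $\xi$ gains a factor $\langle\xi\rangle^{-1}$, and each derivative in $(x,y)$ loses at most a logarithm. For large $\xi$, its symbol $p$ therefore satisfies
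$$|p|\asymp\langle\xi\rangle^{-2\lambda(x)},\qquad|\partial_x^{k}\partial_\xi^{l}p|\le c_{k,l}\,|p|\,\langle\xi\rangle^{|k|/2-|l|}.$$
An operator with such a symbol is hypoelliptic. On $U_j$ it has a properly supported parametrix $R$ of order $2\lambda_j+2\varepsilon$ and type $(1,1/2)$ [24, §5].

For $v\in C_c^\infty(\mathbb R^d)$, put $g=R(\chi_jv)$. Then $g$ is supported in a fixed compact subset of $U_j$, and $\|g\|_{-\lambda_j-\varepsilon}\le c\|v\|_{\lambda_j+\varepsilon}$. Since $C_0$ is smooth off the diagonal, $Kg=\chi_jv+Sv$ on $\mathbb R^d$, where $S$ has a smooth kernel. Hence
$$q_0(g)=\langle\chi_jv+Sv,g\rangle\le c\|v\|_{\lambda_j+\varepsilon}^2 .$$
For any $N$, the Cauchy–Schwarz inequality for $q_0$ now gives
$$|\langle\chi_jf,v\rangle|\le|q_0(f,g)|+|\langle f,Sv\rangle|\le c\,\{q_0(f)^{1/2}+\|f\|_{-N}\}\,\|v\|_{\lambda_j+\varepsilon}.$$
Thus $|f|_\varepsilon\le c\{q_0(f)^{1/2}+\|f\|_{-N}\}$.

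Fix $N>\max_j\lambda_j+\varepsilon$. If (A.9) failed, there would be $f_n$ with $\|f_n\|_{-N}=1$ and $q_0(f_n)\to0$. Then $|f_n|_\varepsilon$ would be bounded, and by Rellich's theorem a subsequence would converge in $H^{-N}$ to a nonzero limit. This contradicts Step 1.

**Step 4: parts 1 and 2.** Define $L:\mathcal H\to\bigoplus_jH^{-\lambda_j-\eta/2}$ by $Lf=(\chi_jf)_j$. By (A.9), $L$ factors through Sobolev embeddings on bounded sets that lose $\eta/2-\varepsilon$ derivatives. Its singular values are therefore $O(k^{-(\eta/2-\varepsilon)/d})$.

By (A.8), $Q(f,g)=q_0(Tf,g)$ with $T=L^*AL$ and $A$ bounded. So $T$ is compact, and it is Hilbert–Schmidt when $\eta-2\varepsilon>d/2$.

Suppose that $(I+T)f=0$, and take measures $f_n\to f$ in $\mathcal H$. Then $q_1(f_n)\to0$, and by (A.9) the $f_n$ converge as distributions. By Step 1 their limit is zero, so $Lf=0$ and $f=-Tf=0$. By the Fredholm alternative, $I+T$ is invertible.

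The Feldman–Hájek theorem [14] states that the measures are equivalent if $T$ is Hilbert–Schmidt and $I+T$ is invertible, and orthogonal otherwise. This proves part 2.

For part 1 we follow the argument of [16, 25]. The norms given by $q_0$ and $q_1$ are equivalent, and the spans $V_n$ of the first $n$ observations increase to a dense subspace of $\mathcal H$. Since $Q$ is compact, $Q(e,e)/q_i(e)\to0$ uniformly over nonzero $e$ that are $q_i$-orthogonal to $V_n$. Hence, uniformly in $x$,
$$q_0(e_{0,n})\le q_0(e_{1,n})=(1+o(1))\,q_1(e_{1,n})\le(1+o(1))\,q_1(e_{0,n})=(1+o(1))\,q_0(e_{0,n}).$$
Both limits follow.

**Step 5: part 3.** Let $(x_0,y_0)$ be the given pair, and put $\gamma(x,y)=\bar\mu+\bar\nu-1/2$. The hypothesis allows us to choose $a\in(d/2,\lambda(x_0))$ and $a'\in(d/2,\lambda(y_0))$ with
$$s:=a+a'>\gamma(x_0,y_0)+1/2 .$$
Let $\chi$ and $\chi'$ be smooth cutoffs equal to one near $x_0$ and $y_0$, with small supports inside $D$. By (A.7), multiplication by $\chi$ maps $H^{-a}$ boundedly into $\mathcal H$, and multiplication by $\chi'$ does the same for $H^{-a'}$.

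Suppose that $T$ is Hilbert–Schmidt, and put $e(x,y)=\chi(x)\chi'(y)(C_1-C_0)(x,y)$. Then
$$\langle\xi\rangle^{a}\langle\xi'\rangle^{a'}\,\widehat e(\xi,\xi')\in L^2 .$$
By (3.1), $e$ is the sum of a smooth function and $(1-|x-y|^2)_+^{\gamma(x,y)}H(x,y)$, where $H$ is smooth and $H(x_0,y_0)\ne0$. The operators $\partial_{x_k}+\partial_{y_k}$ annihilate $|x-y|$, so all their iterates applied to $e$ are bounded. Hence $\langle\xi+\xi'\rangle^{s}\,\widehat e\in L^2$. Since
$$\langle\xi'\rangle^{s}\le c\,\big\{\langle\xi\rangle^{a}\langle\xi'\rangle^{a'}+\langle\xi+\xi'\rangle^{s}\big\},$$
we obtain $\langle\xi'\rangle^{s}\,\widehat e\in L^2$.

For almost every $x$, the function $e(x,\cdot)$ therefore belongs to $H^s(\mathbb R)$ on almost every line parallel to $y_0-x_0$. On these lines it is Hölder of every order less than $s-1/2$. However, for $x$ near $x_0$ and lines near $y_0$, its nonsmooth part vanishes on one side of the point where $|x-y|=1$. On the other side it is asymptotic to a nonzero multiple of a power of the distance to that point, with exponent less than $s-1/2$. This is a contradiction. So $T$ is not Hilbert–Schmidt, and the measures are orthogonal. ∎
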